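# Interior point reactions and the force network ensemble in redundant frictional contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the contacts between rigid bodies are redundant, the friction law leaves the reaction forces undetermined. An interior point algorithm returns the analytic center of the admissible set. Granular physics instead averages over this set with the uniform law, called the force network ensemble. We prove that the gap between the two answers is controlled by the rank $\rho$ of the contact matrix alone.

Consider three-dimensional Coulomb friction under the Slater hypothesis, and suppose that all the contacts can stick strictly. For $0<\varepsilon\le1$, the analytic center then gives the mean reaction with relative error $\varepsilon$ at all but at most $5\rho/\varepsilon^2$ contacts. The whole ensemble can also be coupled, at a total transport cost $O(\rho)$, with independent forces whose laws are read from the center. Both bounds have the optimal order, and they are informative when the number of contacts is much larger than $\rho$. Without the sticking assumption, they hold between each point of the central path of the convex relaxation and the Gibbs law at the matching temperature.

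The proofs rest on two inequalities for central sections of log-concave laws. We also bound the distance in total variation between a group of contacts and a product law. Finally, we show that only one logarithmically homogeneous barrier, up to normalization, can approximate the mean in this way. For rolling friction, it is not the usual one.

## 1 Introduction

A stack of boxes, a masonry wall or an object held by a gripper usually has more contacts than equilibrium requires. This is especially true when flat interfaces are sampled with many contact points. Rigid body mechanics then provides a convex set of admissible reactions, from which a solver picks one element. These forces are later used to assess wear, breakage or the safety of a grasp, so one needs to know what the chosen element represents.

Acary, Armand, Nguyen and Shpakovych [2] designed an interior point algorithm for the convex relaxation of such problems. They proved that, under strict complementarity, the central path ends at an analytic center of the set of reactions, and they stressed the mechanical interest of this selection. The center is defined by a barrier function, however, and the barrier is not part of the mechanical model.

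Granular physics has its own answer to the indeterminacy. The *force network ensemble* gives the same weight to all admissible reactions [24, 25], and the set is explored by sampling [23]. The mean of the ensemble is the centroid of the admissible set. In general, the centroid and the analytic center of a convex set can be far apart.

Several earlier works connect barriers with probability laws. Barvinok and Hartigan [6] observed that the uniform law on a polytope is a conditioned product of exponential laws, whose mean is the analytic center. Barvinok and Rudelson [7] deduced the volume up to a factor exponential in the number of equations. Approximation of the uniform law by a product is known for the simplex [12], for doubly stochastic matrices [11], and for tables with sufficiently regular margins [5, 20].

For Gibbs laws, the mean-field bounds of [13, 18] grow with the strength of the interaction, even when it has low rank, and so they do not survive a hard constraint. The mean of a Gibbs law with linear energy lies exactly on the central path of the entropic barrier of the whole feasible set [1, 10]. That barrier is a high-dimensional integral, and is not the one used by a solver.

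In this article, we compare the ordinary central path with these laws, for an arbitrary contact matrix. The error depends on its rank $\rho$ only. It does not depend on the number of contacts, the loads, the masses, the barrier parameter or any condition number. To our knowledge, this is new even for polytopes.

The article is organized as follows. Section 2 presents the model and two ensembles, and Section 3 writes them as sections of a product law. Section 4 contains the general result: conditioning a product of log-concave laws of bounded dimension on $\rho$ linear equations, satisfied by its mean, has a transport cost $O(\rho)$. In Section 5, we deduce the comparison with the central path, prove that its order is optimal, and give a consequence for semidefinite optimization. Section 6 treats groups of contacts in total variation. Section 7 characterizes the barrier and deals with rolling friction.

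## 2 Mechanical models

We follow [2, §3], where the friction coefficients are absorbed by a diagonal change of variables. For $n$ contacts and $m$ degrees of freedom, the convex model is

$$Mv+f=H^\top r,\qquad Hv+w=u,\qquad \mathcal K^*\ni u\perp r\in\mathcal K. \tag{1}$$

The matrix $M$ is symmetric positive definite, $H\in\mathbb R^{N\times m}$ and $\mathcal K=\prod_{i=1}^n\mathcal K_i\subset\mathbb R^N$. Each $\mathcal K_i$ is a proper cone (closed, convex, pointed, with nonempty interior) of dimension at most $d$. For a frictional contact (FC) problem, every $\mathcal K_i$ is the Lorentz cone

$$\mathcal L=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^2: x_0\ge\|\bar x\|\}.$$

For a rolling friction (RF) problem, it is

$$\mathcal R=\{(x_0,\bar x,\tilde x)\in\mathbb R\times\mathbb R^2\times\mathbb R^2: x_0\ge\max(\|\bar x\|,\|\tilde x\|)\}.$$

The reactions that solve (1) form the set $\widehat R$ of minimizers over $\mathcal K$ of

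$$J(r)=\tfrac12r^\top Wr+q^\top r,\qquad W=HM^{-1}H^\top,\quad q=w-HM^{-1}f.$$

We write $\rho=\operatorname{rank}H=\operatorname{rank}W$. It is at most six times the number of bodies.

**Assumption 1** (Slater hypothesis). *The vector $u^0=Hv^0+w$ lies in $\operatorname{int}\mathcal K^*$ for some $v^0$.*

Up to a constant, $J(r)$ equals $\frac12\|H^\top r-f\|^2_{M^{-1}}+w^\top r$. The first term is at least $(H^\top r-f)^\top v^0-\frac12\|v^0\|_M^2$. Hence

$$J(r)\ge r^\top u^0-\text{const}\qquad\text{for all } r\in\mathbb R^N. \tag{2}$$

In particular, $\widehat R$ is nonempty and compact, and $e^{-J/T}$ is integrable on $\mathcal K$ for every $T>0$.

**Assumption 2** (Strict sticking). *The set $\widehat R$ meets $\operatorname{int}\mathcal K$.*

Under this assumption $u=0$, so the relaxation (1) agrees with Coulomb's law. Moreover, $\widehat R$ is the intersection of $\mathcal K$ with a translate of $\ker H^\top$.

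We consider a random reaction $X=(X_1,\dots,X_n)$ with one of two laws.

- **(U)** Under Assumptions 1–2, $X$ is uniform on $\widehat R$. This is the force network ensemble.
- **(G)** Under Assumption 1, $X$ has a density proportional to $e^{-J/T}$ on $\mathcal K$. This is the Gibbs law at temperature $T>0$. It concentrates on $\widehat R$ as $T\to0$, and it allows sliding and separation.

## 3 Basic properties

Let $\mathcal C$ be a proper cone. For $y\in\operatorname{int}\mathcal C^*$, set $\varphi(y)=\int_{\mathcal C}e^{-y^\top x}dx$. The *exponential law* $\mathcal E(y)$ has density $e^{-y^\top x}/\varphi(y)$ on $\mathcal C$. The *entropic barrier* of $\mathcal C$ is

$$F(x)=\sup_y\,\{-y^\top x-\log\varphi(y)\}.$$

It is a smooth, strictly convex barrier, logarithmically homogeneous of degree $\dim\mathcal C$. The map $-\nabla F$ is a bijection from $\operatorname{int}\mathcal C$ onto $\operatorname{int}\mathcal C^*$. The law $\mathcal E(-\nabla F(x))$ has mean $x$ and covariance $\nabla^2F(x)^{-1}$. See [15, 10].

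For the cone $\mathcal L$, put $\det x=x_0^2-\|\bar x\|^2$. Then $\varphi(y)$ is proportional to $(\det y)^{-3/2}$, and

$$F(x)=-\tfrac32\log\det x+\text{const}. \tag{3}$$

Let $F_i$ be the entropic barrier of $\mathcal K_i$, and from now on let $F(r)=\sum_iF_i(r_i)$. Each ensemble has a *center* $r$. For (U), it is the minimizer of $F$ on $\widehat R$. For (G), it is the minimizer $r(T)$ of $J+TF$, which exists by (2).

For an FC problem, (3) shows that $r(T)$ is the central path of [2], with barrier parameter $\mu=3T/2$. The center of (U) is the analytic center to which this path converges [2, Theorem 1].

With the center, we associate *independent* forces

$$Z_i\sim\mathcal E(-\nabla F_i(r_i)),\qquad i=1,\dots,n. \tag{4}$$

They satisfy $\mathbb EZ=r$.

For an FC problem, these forces are explicit. Let $Q_x=2xx^\top-(\det x)\operatorname{diag}(1,-1,-1)$ be the quadratic representation of $x$. The matrix $P_i=Q_{r_i}^{-1/2}$ is an automorphism of $\mathcal L$ that sends $r_i$ to $e=(1,0,0)$ [3]. Thus the $P_iZ_i$ are independent copies of $\zeta\sim\mathcal E(3e)$. The component $\zeta_0$ has a density proportional to $t^2e^{-3t}$. Given $\zeta_0$, the vector $\bar\zeta$ is uniform on the disc of radius $\zeta_0$. The covariance of $\zeta$ is $I/3$, and that of $Z_i$ is $Q_{r_i}/3$.

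Consider a random vector with a log-concave density $p$, and an affine subspace that contains its mean. We call *central section* the probability law on this subspace whose density is proportional to $p$. For polytopes, the first part of the next result is the observation of [6].

**Proposition 1.** *The law (U) is a central section of $Z$ of codimension $\rho$. The law (G) is the first marginal of a central section of $(Z,\xi)$ of codimension $\rho$, where $\xi$ is an independent standard Gaussian vector in $\mathbb R^\rho$.*

*Proof.* Put $y=-\nabla F(r)$. For (U), optimality gives $y\perp\ker H^\top$. The density of $Z$ is therefore constant on $\widehat R=\mathcal K\cap(r+\ker H^\top)$.

For (G), optimality gives $Wr+q=Ty$. Write $W/T=A^\top A$ with $A\in\mathbb R^{\rho\times N}$. Then

$$J(x)/T=J(r)/T+y^\top(x-r)+\tfrac12\|A(x-r)\|^2 .$$

It suffices to take the subspace $\{(x,\xi):\xi=A(x-r)\}$, which contains the mean $(r,0)$. □

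## 4 Central sections of a log-concave law

We measure displacements with the function $\theta(t)=\sqrt{1+t^2}-1$, which is quadratic near zero and linear at infinity.

**Theorem 1.** *Let $Z$ have a log-concave density on $\mathbb R^N$ and mean $z$. Let $X$ follow a central section of $Z$ of codimension $\rho$.*

*(i) For all $\lambda\in(0,1)$ and $b\in\mathbb R^N$,*

$$\lambda\, b^\top(\mathbb EX-z)\le\log\mathbb E\,e^{b^\top(Z-z)}+\rho\log\frac1{1-\lambda}.$$

*(ii) Suppose that $Z$ consists of independent blocks $Z_i$ of dimension at most $d$, and set $\|h\|_i^2=h^\top\operatorname{Cov}(Z_i)^{-1}h$. Then $X$ and $Z$ can be coupled so that*

$$\mathbb E\sum_i\theta(\|X_i-Z_i\|_i)\le C_d\,\rho,$$

*where $C_d$ depends only on $d$.*

The law of $X$ is singular with respect to that of $Z$, so their relative entropy is infinite. We will replace $X$ by a convex combination of $X$ and $Z$, whose relative entropy is $O(\rho)$. The cost of this replacement will then be absorbed by comparing all the parallel sections at once.

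We denote by $\mathsf h$ the differential entropy and by $\mathrm{KL}$ the relative entropy. The first lemma is McCann's displacement convexity [21] for a general cost. Its derivation from [4] is recalled in Appendix A.

**Lemma 1.** *Let $\gamma\ge0$ be a $C^2$ function on $\mathbb R^k$ whose Hessian lies between two positive multiples of $I$. Let $Y,Y'$ have log-concave densities, and let them be coupled so as to minimize $\mathbb E\gamma(Y-Y')$. Then, for $\lambda\in(0,1)$, the vector $\lambda Y+(1-\lambda)Y'$ has a density and*

$$\mathsf h(\lambda Y+(1-\lambda)Y')\ge\lambda\mathsf h(Y)+(1-\lambda)\mathsf h(Y').$$

We now fix some notation. After an affine change of variables, made block by block in case (ii), $Z$ is centered with covariance $I$. Let $\nu$ be its law and $e^{-V}$ its density. Put $c(x)=\sum_i\theta(\|x_i\|)$, with a single block in case (i). The function $c$ is smooth and convex, with a bounded Hessian.

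Choose orthonormal coordinates $(s,t)\in\mathbb R^\rho\times\mathbb R^{N-\rho}$ in which the subspace is $\{s=0\}$. Let $S$ be the $s$-component of $Z$. Its density $p_S$ is log-concave by Prékopa's theorem.

For $s$ in the interior of the support of $S$, let $\nu_s$ be the law of $Z$ given $S=s$. Thus $X\sim\nu_0$. The entropy of $\nu_s$ is taken in the variable $t$, and is zero if $\rho=N$. Finally, set

$$\kappa(s)=-\log p_S(s)-\mathsf h(S).$$

The function $\kappa$ is convex and $\mathbb ES=0$. By the definition of entropy and Jensen's inequality, used here as in [22],

$$\mathbb E\kappa(S)=0\qquad\text{and}\qquad\kappa(0)\le0. \tag{5}$$

**Lemma 2.** *Fix $s$, $\eta>0$ and $\lambda\in(0,1)$. Given $S=s'$, draw $(X^s,Z)$ from the coupling of $\nu_s$ and $\nu_{s'}$ that is optimal for the cost $c(x-z)+\eta\|x-z\|^2$. Then $Y=\lambda X^s+(1-\lambda)Z$ satisfies*

$$\mathrm{KL}(Y\,\|\,\nu)\le\rho\log\frac1{1-\lambda}+\lambda\kappa(s). \tag{6}$$

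*Proof.* The optimal coupling is unique and depends measurably on $s'$. By construction, $X^s\sim\nu_s$ and $Z\sim\nu$.

The $s$-component of $Y$ is $\lambda s+(1-\lambda)S$. It determines $S$, and its entropy is $\mathsf h(S)+\rho\log(1-\lambda)$. Given $S=s'$, Lemma 1 applies to the $t$-components. The chain rule then gives

$$\mathsf h(Y)\ge\mathsf h(S)+\rho\log(1-\lambda)+\lambda\mathsf h(\nu_s)+(1-\lambda)\,\mathbb E\mathsf h(\nu_S).$$

On the other hand,

$$\mathbb EV(X^s)=\mathsf h(\nu_s)-\log p_S(s),\qquad \mathbb EV(Z)=\mathsf h(S)+\mathbb E\mathsf h(\nu_S).$$

By convexity, $\mathbb EV(Y)\le\lambda\mathbb EV(X^s)+(1-\lambda)\mathbb EV(Z)$. We insert these relations into $\mathrm{KL}(Y\|\nu)=\mathbb EV(Y)-\mathsf h(Y)$. The entropies of the sections cancel, and (6) remains. □

*Proof of Theorem 1.* (i) Apply Lemma 2 with $s=0$. The Gibbs variational inequality gives

$$b^\top\mathbb EY\le\log\mathbb Ee^{b^\top Z}+\mathrm{KL}(Y\|\nu).$$

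Since $\mathbb EY=\lambda\mathbb EX$, the claim follows from (5) and (6).

(ii) For two laws $\alpha,\beta$, let $D(\alpha,\beta)^2$ be the least value of $\mathbb Ec(Y-Y')$ over all couplings with $Y\sim\alpha$ and $Y'\sim\beta$. The function $\sqrt\theta$ is increasing. It is also subadditive, because $\theta(t)/t^2$ decreases. Hence $\sqrt{c(x-x')}$ is a distance on $\mathbb R^N$, and $D$ is the associated quadratic Wasserstein distance.

We use three known facts.

- An isotropic log-concave law in dimension at most $d$ satisfies a Poincaré inequality with a constant depending only on $d$ (see [17]).
- For one block, this Poincaré inequality implies that the optimal transport cost to its law, for the cost $\theta(\|x-x'\|)$, is at most a constant times the relative entropy [8, §5].
- Such inequalities pass to products, with the sum of the costs and the same constant [14, §1].

There is therefore a constant $C_0=C_0(d)$ such that

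$$D(\alpha,\nu)^2\le C_0\,\mathrm{KL}(\alpha\|\nu)\qquad\text{for every law }\alpha. \tag{7}$$

Take $\lambda=15/16$ in Lemma 2, and denote by $k(s)\ge0$ the right-hand side of (6). Since $c$ is convex and $c(0)=0$,

$$\mathbb Ec(X^s-Y)\le\tfrac1{16}\mathbb Ec(X^s-Z)\le\tfrac1{16}\Big(\mathbb ED(\nu_s,\nu_S)^2+2\eta\,\mathbb E\big(\|X^s\|^2+\|Z\|^2\big)\Big).$$

The second inequality compares the chosen coupling with one that is optimal for $c$. We apply the triangle inequality through the law of $Y$, use (6) and (7), and let $\eta\to0$. This yields

$$D(\nu_s,\nu)\le\tfrac14\big(\mathbb ED(\nu_s,\nu_S)^2\big)^{1/2}+\sqrt{C_0k(s)}.$$

Put $\Delta=(\mathbb ED(\nu_S,\nu)^2)^{1/2}$. It is finite, since $c(x)\le\|x\|^2/2$. The triangle inequality through $\nu$ gives $(\mathbb ED(\nu_s,\nu_S)^2)^{1/2}\le D(\nu_s,\nu)+\Delta$. Therefore

$$\tfrac34D(\nu_s,\nu)\le\tfrac14\Delta+\sqrt{C_0k(s)}. \tag{8}$$

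Let $B^2=C_0\rho\log16$. By (5), we have $C_0\mathbb Ek(S)=B^2$ and $C_0k(0)\le B^2$. Taking the $L^2$ norm of (8) with respect to the law of $S$ gives $\Delta\le2B$. Inequality (8) at $s=0$ then gives $D(\nu_0,\nu)\le2B$. This proves (ii) with $C_d=12C_0$. □

## 5 Central path related to the ensembles

Let $B_i(x,x')=F_i(x)-F_i(x')-\nabla F_i(x')^\top(x-x')$ be the Bregman divergence of $F_i$. Let $\|h\|_i^2=h^\top\nabla^2F_i(r_i)h$ define the local norm at the center. We can now prove the main result of the article.

**Theorem 2.** *Let $X$ follow the law (U) under Assumptions 1–2, or the law (G) at any temperature under Assumption 1. Let $r$ be the corresponding center, and let $Z$ be given by (4).*

*(i) For every $\lambda\in(0,1)$,*

$$\sum_{i=1}^nB_i\big(r_i+\lambda(\mathbb EX_i-r_i),\,r_i\big)\le\rho\log\frac1{1-\lambda}.$$

*(ii) There is a coupling of $X$ and $Z$ such that $\mathbb E\sum_{i=1}^n\theta(\|X_i-Z_i\|_i)\le C_d\,\rho$.*

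*Proof.* We combine Proposition 1 with Theorem 1. For (G), the Gaussian coordinates are treated as blocks of dimension one. They receive a zero coefficient in $b$, and their cost is discarded. This gives (ii).

For (i), put $y=-\nabla F(r)$ and $x=r+\lambda(\mathbb EX-r)$. Let $\varphi$ be the function associated with $\mathcal K$ in Section 3. For $b=y-y'$ with $y'\in\operatorname{int}\mathcal K^*$, we have $\mathbb Ee^{b^\top Z}=\varphi(y')/\varphi(y)$. Theorem 1(i) then reads

$$-y'^\top x-\log\varphi(y')+y^\top x+\log\varphi(y)\le\rho\log\frac1{1-\lambda}.$$

Since $\log\varphi(y)=-y^\top r-F(r)$, the supremum of the left-hand side over $y'$ is $F(x)-F(r)+y^\top(x-r)$. This is the sum in (i). □

For an FC problem, we say that $a_i$ equals $r_i$ *with relative error $\varepsilon$* when

$$\varepsilon r_i\pm(a_i-r_i)\in\mathcal L. \tag{9}$$

By self-duality, this implies $\|a_i-r_i\|\le\varepsilon\|r_i\|$. It also controls the margin to sliding $x_0-\|\bar x\|$ within a factor $1\pm\varepsilon$.

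**Corollary 1.** *Consider an FC problem in the setting of Theorem 2, and let $\varepsilon\in(0,1]$.*

*(i) The mean $\mathbb EX_i$ equals $r_i$ with relative error $\varepsilon$, except for at most $5\rho/\varepsilon^2$ contacts.*

*(ii) Under Assumption 1 alone, the same holds for the limit $\hat r$ of the central path and any limit point of the mean of (G) as $T\to0$.*

*(iii) There is an absolute constant $C$ such that, for every 1-Lipschitz function $g$ on $\mathbb R^3$,*

$$\mathbb E\Big|\frac1n\sum_{i=1}^ng(P_iX_i)-\mathbb Eg(\zeta)\Big|\le C\sqrt{\frac{\rho+1}n}.$$

*Proof.* Let $\delta_i=P_i(\mathbb EX_i-r_i)$ and $\delta_i^\pm=\delta_{i,0}\pm\|\bar\delta_i\|$. The least relative error at contact $i$ is $\varepsilon_i=\max|\delta_i^\pm|$. Put $\omega(t)=t-\log(1+t)$. By (3), Theorem 2(i) with $\lambda=1/2$ becomes

$$\tfrac32\sum_i\big(\omega(\delta_i^+/2)+\omega(\delta_i^-/2)\big)\le\rho\log2.$$

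We have $\omega(t)\ge\omega(|t|)$, and $\omega(t)/t^2$ decreases for $t>0$. A contact with $\varepsilon_i>\varepsilon$ thus contributes at least $\frac32\omega(1/2)\varepsilon^2$. Since $2\log2/(3\omega(1/2))<4.9$, we obtain (i).

The limit $\hat r$ exists by [2, Proposition 3]. Along a subsequence, the set of exceptional contacts is constant. Condition (9) is closed, which gives (ii).

Finally, $\|h\|_i=\sqrt3\|P_ih\|$. Theorem 2(ii), Jensen's inequality and $\rho\le3n$ give

$$\frac1n\sum_i\mathbb E\|P_iX_i-P_iZ_i\|\le C\sqrt{\rho/n}.$$

The variables $g(P_iZ_i)$ are independent copies of $g(\zeta)$, whose variance is at most one. This proves (iii). □

When $\rho/n$ is small, one interior point solution therefore provides both the mean forces and the histogram of the normalized forces in a typical network.

**Remark 1.** When some contacts slide, one may prefer the uniform law on $\widehat R$ to the limit of (G). Replace each cone by its smallest face containing the $i$th component of a relative interior point of $\widehat R$. Then $\widehat R$ is a section of the product of these faces, of codimension at most $\rho$, and the proof for (U) applies. The corresponding center minimizes

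$$-\tfrac32\sum\log\det r_i-\sum\log r_{i,0},$$

where the first sum is over the full cones and the second over the rays. The center of [2, (20)] gives the two sums equal weights. Corollary 1(ii) attaches that choice to the Gibbs law.

The next result shows that the orders obtained above cannot be improved.

**Proposition 2.** *There is $\gamma>0$ with the following property. For every even $\rho$ and every small enough $\varepsilon>0$, some FC problem of rank $\rho$ satisfies Assumptions 1–2, and the relative error of the mean of (U) exceeds $\varepsilon$ at $\gamma\rho/\varepsilon^2$ contacts or more. For this problem, every coupling in Theorem 2(ii) costs at least $\gamma\rho$.*

*Proof.* Take contacts numbered $0,\dots,k$, with $M=I$ and $w=0$. Let $H^\top x=f$ be the system

$$\sum_{i=0}^kx_{i,0}=k+1,\qquad x_{0,0}-k^{-1/2}\sum_{i=1}^kx_{i,1}=1.$$

Assumption 1 holds with $v^0=(1,0)$. The point $(e,\dots,e)$ solves the system, and the gradient of $F$ there is a multiple of the first row. This point is thus the center.

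Let $p_k$ be the density of $k^{-1/2}\sum_{i=1}^k(Z_{i,0}-1,Z_{i,1})$. By the local limit theorem for bounded densities, $p_k$ converges uniformly to the centered Gaussian density with covariance $I/3$. By Proposition 1, the density of $X_{0,0}$ is proportional to

$$t^2e^{-3t}\,p_k\big((1-t)/\sqrt k,\;t-1\big),\qquad t>0.$$

It converges, with all its moments, to the density $\pi$ proportional to $t^2e^{-3t-3(t-1)^2/2}$. Since $(t\pi)'=3(1-t^2)\pi$, the second moment of $\pi$ is one. Its mean is therefore some $a<1$.

By symmetry and the second equation, $\sqrt k\,\mathbb EX_{i,1}\to a-1\neq0$ for $i\ge1$. These $k$ contacts thus have a relative error at least of order $k^{-1/2}$. We choose $k$ to be a small multiple of $\varepsilon^{-2}$, and take $\rho/2$ independent copies of the system. The bound on the cost follows from Jensen's inequality. □

Theorem 1(i) needs no product structure, so it also applies outside mechanics.

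**Corollary 2.** *Consider a semidefinite program $\min\{\langle G,Y\rangle:\mathcal AY=b,\ Y\succeq0\}$ of order $p$, with $\rho$ independent equations. Suppose that it and its dual are strictly feasible. Let $Y_\mu$ be its central point for the barrier $-\mu\log\det$. Let $\bar Y_\mu$ be the mean of the law proportional to $e^{-(p+1)\langle G,Y\rangle/(2\mu)}$ on the feasible set. Then, for every $\mu>0$, the eigenvalues $\delta_j$ of $Y_\mu^{-1/2}\bar Y_\mu Y_\mu^{-1/2}-I$ satisfy*

$$\sum_{j=1}^p\omega(\delta_j/2)\le\frac{2\rho\log2}{p+1}.$$

*Proof.* The entropic barrier of the semidefinite cone is $-\frac{p+1}2\log\det$, up to a constant [15]. By optimality, $G/\mu-Y_\mu^{-1}$ is orthogonal to $\ker\mathcal A$. The given law is therefore a central section of the exponential law with mean $Y_\mu$. We conclude as in Theorem 2(i), with $\lambda=1/2$. □

With $O(p)$ equations, the mean path of simulated annealing thus stays at a bounded distance from the usual central path, in the local norm.

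## 6 Joint law of a group of contacts

In Proposition 2, the error per contact has order $\sqrt{\rho/n}$. We now show that this error lies mostly in the parameters of the exponential laws. Once they are adjusted, the average error is $O(\rho/n)$, and in total variation.

**Theorem 3.** *There is an absolute constant $C$ with the following property. In the setting of Theorem 2, there are numbers $\tau_i\ge0$ with $\sum_i\tau_i\le\rho$, and vectors $y_i\in\operatorname{int}\mathcal K_i^*$, such that every set $\mathsf S$ of contacts, of total dimension $k$, satisfies*

$$d_{TV}\Big(X_{\mathsf S},\ \bigotimes_{i\in\mathsf S}\mathcal E(y_i)\Big)\le C\sqrt{\log(k+1)}\ \sum_{i\in\mathsf S}\tau_i. \tag{10}$$

The proof uses the following lemma, established in Appendix B.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $V$ be convex and $C^1$ on $\mathbb R^k$. Let $Y$ have a density proportional to $e^{-V}$ on a proper cone $\mathcal C$, with $\mathbb E\|\nabla V(Y)\|^2<\infty$. Put*

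$$y=\mathbb E\nabla V(Y),\qquad\tau=\mathbb E\big[\nabla V(Y)^\top(Y-\mathbb EY)\big].$$

*Then $\tau\ge0$. If $C\tau\sqrt{\log(k+1)}<1$, then $y\in\operatorname{int}\mathcal C^*$ and $d_{TV}(Y,\mathcal E(y))\le C\tau\sqrt{\log(k+1)}$.*

*Proof of Theorem 3.* We begin with (G). Put $V=J/T$ and

$$y_i=\mathbb E\nabla_iV(X),\qquad\tau_i=\mathbb E\big[\nabla_iV(X)^\top(X_i-\mathbb EX_i)\big].$$

With $A$ as in Proposition 1, we have $\sum_i\tau_i=\operatorname{tr}\operatorname{Cov}(AX)$. The density of $A(X-r)$ is a log-concave function times the standard Gaussian density. The Brascamp–Lieb inequality [9] gives $\operatorname{Cov}(AX)\preceq I$, so that $\sum_i\tau_i\le\rho$.

The density of $X_{\mathsf S}$ is proportional to $e^{-V_{\mathsf S}}$, obtained by integrating $e^{-V}$ over the other cones. By (2) and Prékopa's theorem, $V_{\mathsf S}$ is finite, convex and $C^1$ on $\mathbb R^k$. Differentiation under the integral gives

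$$\nabla V_{\mathsf S}(X_{\mathsf S})=\mathbb E[\nabla_{\mathsf S}V(X)\mid X_{\mathsf S}].$$

For $X_{\mathsf S}$, the two quantities of Lemma 3 are therefore $(y_i)_{i\in\mathsf S}$ and $\sum_{i\in\mathsf S}\tau_i$. The lemma gives $\tau_i\ge0$ and (10). If the right-hand side of (10) is at least one for $\mathsf S=\{i\}$, we redefine $y_i$ as any interior point, since (10) is then trivial for every set containing $i$.

We turn to (U). Under Assumption 2, $J(x)-\min J=\frac12(x-r)^\top W(x-r)$. The sections of $\mathcal K$ parallel to $\ker H^\top$ vary continuously near $\widehat R$, because $\widehat R$ is compact and meets the interior. Hence (G) converges weakly to (U) as $T\to0$. We choose a sequence of temperatures along which all the $\tau_i$ converge.

Consider a contact for which the limiting bound for $\{i\}$ is less than one. The limiting law of $X_i$ is carried by $\operatorname{int}\mathcal K_i$. The laws $\mathcal E(y_i)$ thus give a mass bounded away from zero to a fixed compact subset of $\operatorname{int}\mathcal K_i$. It follows that $y_i^\top x+\log\varphi(y_i)$ is bounded above at some point $x$ of this subset. This confines $y_i$ to a compact subset of $\operatorname{int}\mathcal K_i^*$.

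We extract convergent subsequences of these $y_i$. Inequality (10) passes to the limit, because total variation is lower semicontinuous for weak convergence. □

For polytopes, the sign of $\tau_i$ is related to the cone-volume inequalities of Henk and Linke [16]. For the simplex, symmetry gives $\tau_i\le1/n$, and (10) recovers the rate of Diaconis and Freedman [12] up to the logarithmic factor.

For a uniform doubly stochastic matrix of order $p$, symmetry gives $\tau_i\le2/p$. Any $k$ entries are then within $O(k\sqrt{\log(k+1)}/p)$ of independent exponential variables. Convergence was proved in [11] for square submatrices with $O(p/\log^2p)$ entries.

## 7 Rolling friction contact problem

Theorems 2 and 3 cover the cone $\mathcal R$, provided that the center is defined by the entropic barrier. This choice is forced.

**Proposition 3.** *Let $\mathcal C$ be a proper cone of dimension $d$, with entropic barrier $F$. Let $G$ be a differentiable, strictly convex barrier for $\mathcal C$, logarithmically homogeneous of degree $\vartheta$. Suppose that $G-(\vartheta/d)F$ is not constant. Then there are two points $x\ne x'$ with the following property. For every $n$, some problem of rank one on $\mathcal C^n$ satisfies Assumptions 1–2, the mean of (U) is $(x,\dots,x)$, and the minimizer of $\sum_iG(r_i)$ on $\widehat R$ is $(x',\dots,x')$.*

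*Proof.* Let $x\in\operatorname{int}\mathcal C$ and $y=-\nabla F(x)$, so that $y^\top x=d$. Take for $H$ the single column $(y,\dots,y)$, with $M=1$, $w=0$ and $f=nd$. Then

$$\widehat R=\Big\{r\in\mathcal C^n:\sum_iy^\top r_i=nd\Big\}.$$

Let the $Z_i$ be independent with law $\mathcal E(y)$, and put $\sigma=\sum_iy^\top Z_i$. Polar coordinates on the cone show that $ndZ/\sigma$ is uniform on $\widehat R$ and independent of $\sigma$. Since $\mathbb E\sigma=nd$, the mean of (U) is $\mathbb EZ=(x,\dots,x)$.

By symmetry, the center for $G$ is $(x',\dots,x')$, where $x'$ minimizes $G$ subject to $y^\top x'=d$. Suppose that $x'=x$ for every choice of $x$. Then $\nabla G$ is everywhere parallel to $\nabla F$. The identities $x^\top\nabla G(x)=-\vartheta$ and $x^\top\nabla F(x)=-d$ give $\nabla G=(\vartheta/d)\nabla F$, a contradiction. □

The algorithm of [2, §7] lifts an RF problem to Lorentz cones. This amounts to using the barrier

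$$G(x)=-\log(x_0^2-\|\bar x\|^2)-\log(x_0^2-\|\tilde x\|^2).$$

At $e=(1,0,0,0,0)$, its Hessian is $\operatorname{diag}(4,2,2,2,2)$.

Under $\mathcal E(5e)$, the normal component has a density proportional to $t^4e^{-5t}$, with mean one and variance $1/5$. Given this component, the two other blocks are uniform on discs of radius $t$. Each of their coordinates thus has variance $3/10$. Therefore

$$\nabla^2F(e)=\operatorname{diag}\big(5,\tfrac{10}3,\tfrac{10}3,\tfrac{10}3,\tfrac{10}3\big).$$

The two Hessians are not proportional, so Proposition 3 applies. For instance, take $y=5(1,-s,0,0,0)$ with $s$ small. The mean tangential force is $\frac32s+O(s^2)$, whereas the lifted barrier selects $2s+O(s^2)$. This excess of one third occurs at every contact, however large $n$ is.

The entropic central path can be obtained by adding $T\sum_i\log\varphi(u_i)$ to the objective of the velocity formulation [2, (9)]. Integration over the two discs gives

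$$\varphi(u)=\frac{4\pi^2}{\|\bar u\|\,\|\tilde u\|}\int_0^\infty t^2\,I_1(t\|\bar u\|)\,I_1(t\|\tilde u\|)\,e^{-tu_0}\,dt,$$

where $I_1$ is the modified Bessel function and the formula is extended by continuity. Each contact thus requires only a one-dimensional integral.

## 8 Conclusion

For strictly sticking systems with many more contacts than degrees of freedom, the analytic center has a statistical meaning. At most contacts, it is close to the average of all admissible force networks, and it also determines their fluctuations approximately. The same relation holds between the central path and the Gibbs law, uniformly in the barrier parameter. For rolling friction, it requires a change of barrier.

The bounds give no information when $\rho$ and $n$ are comparable, as in ordinary sphere packings. Proposition 2 shows that a small error in that regime cannot follow from $\rho$ and $n$ alone, so the geometry of the packing would have to be used. We have also not studied the numerical efficiency of the entropic barrier for rolling friction.

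## A Proof of Lemma 1

By [4, Theorems 6.2.4 and 6.2.7], the optimal coupling is unique and has the form $Y=\Phi(Y')$. The map $\Phi$ is approximately differentiable almost everywhere, and $\nabla\Phi$ is diagonalizable with nonnegative eigenvalues. Exchanging the roles of the two laws shows that $\Phi$ is injective on a set of full measure.

Let us check that $\Phi_\lambda=(1-\lambda)\mathrm{id}+\lambda\Phi$ is also injective on a set of full measure. Suppose that $\Phi_\lambda(x)=\Phi_\lambda(x')$ with $x\ne x'$. Then $a=\Phi(x)-x$ and $a'=\Phi(x')-x'$ are distinct, and

$$\Phi(x')-x=\lambda a+(1-\lambda)a',\qquad\Phi(x)-x'=(1-\lambda)a+\lambda a'.$$

By strict convexity of $\gamma$, exchanging the two destinations lowers the cost. This contradicts the cyclical monotonicity of an optimal coupling.

The change of variables formula [4, Lemma 5.5.3] now shows that $\Phi_\lambda(Y')$ has a density, and that

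$$\mathsf h(\Phi_\lambda(Y'))=\mathsf h(Y')+\mathbb E\log\det\big((1-\lambda)I+\lambda\nabla\Phi(Y')\big).$$

Each eigenvalue $\sigma$ of $\nabla\Phi$ satisfies $\log(1-\lambda+\lambda\sigma)\ge\lambda\log\sigma$. The same formula applied to $\Phi$ gives $\mathbb E\log\det\nabla\Phi(Y')=\mathsf h(Y)-\mathsf h(Y')$. The result follows. □

## B Proof of Lemma 3

We use two known results.

- A centered real log-concave variable of variance one has a density bounded by one. It is nonnegative with probability at least $1/e$. Its absolute value exceeds $t$ with probability at most $e^{1-t}$ [19, §5].
- Let $\alpha$ be a log-concave law on $\mathbb R^k$ with covariance at most $\sigma^2I$. Then every locally Lipschitz integrable function $g$ satisfies

$$\int\Big|g-\int g\,d\alpha\Big|\,d\alpha\le\psi\,\sigma\int\|\nabla g\|\,d\alpha, \tag{11}$$

where $\psi\ge1$ is an absolute multiple of $\sqrt{\log(k+1)}$ [17].

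After a linear change of variables, $Y$ has covariance $I$. Put $a=\mathbb EY$, $y'=\nabla V(a)$ and

$$U(x)=V(x)-V(a)-y'^\top(x-a)\ge0.$$

By convexity, $0\le\mathbb EU(Y)\le\mathbb E[\nabla U(Y)^\top(Y-a)]=\tau$. From now on we assume that $\psi\tau$ is smaller than a suitable absolute constant.

*Step 1: the gradient of $U$ is small.* Let $\|p-a\|\le1/6$. We have $U\ge U(p)$ on a half-space whose boundary contains $p$. This half-space has probability at least $1/e-1/6>1/5$, so $U(p)\le5\tau$.

When $\nabla U(x)\ne0$, choose $p=a+\nabla U(x)/(6\|\nabla U(x)\|)$ in the inequality $U(p)\ge\nabla U(x)^\top(p-x)$. This gives

$$\tfrac16\|\nabla U(x)\|\le5\tau+\nabla U(x)^\top(x-a).$$

Hence

$$\mathbb E\|\nabla U(Y)\|\le36\tau. \tag{12}$$

*Step 2: removing $U$.* For $t\in[0,1]$, let

$$I(t)=\int_{\mathcal C}e^{-tU(x)-y'^\top x}\,dx\in(0,\infty].$$

This function is nonincreasing, and it is right-continuous by monotone convergence. Suppose that $I(t)<\infty$ with $t>0$. The convex function $tU+y'^\top x$ then grows at least linearly on $\mathcal C$. So does

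$$sU+y'^\top x=\tfrac st\,(tU+y'^\top x)+(1-\tfrac st)\,y'^\top x$$

for $s$ slightly less than $t$. By dominated convergence, $I$ is continuous with values in $(0,\infty]$.

We can therefore choose $t$ such that $R=I(t)/I(1)\le2$, with either $R=2$ or $t=0$. Let $\alpha$ be the law on $\mathcal C$ with density proportional to $e^{-tU-y'^\top x}$. The density of $Y$ with respect to $\alpha$ is $g=Re^{-(1-t)U}\le2$.

For a unit vector $b$, the slab $|b^\top(x-a)|\le2$ has probability at least $3/4$ for $Y$, and hence at least $3/8$ for $\alpha$. The bound on one-dimensional densities then shows that the covariance of $\alpha$ is at most $11^2I$. Since $\|\nabla g\|\le g\|\nabla U\|$, (11) and (12) give

$$\int|g-1|\,d\alpha\le396\,\psi\tau.$$

Consequently,

$$R(1-\tau)-1\le\mathbb Eg(Y)-1=\int(g-1)g\,d\alpha\le792\,\psi\tau.$$

For small $\psi\tau$, this excludes $R=2$. Thus $t=0$, which means that $y'\in\operatorname{int}\mathcal C^*$ and $\alpha=\mathcal E(y')$. We obtain $d_{TV}(Y,\mathcal E(y'))\le198\,\psi\tau$.

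*Step 3: changing the parameter.* By (12), $\|y-y'\|\le36\tau$. Let $L$ be the linear form $(y-y')^\top x$, centered with respect to $\alpha$. It is log-concave with standard deviation at most $396\tau$. For small $\tau$, its exponential tail gives $\int|e^{-L}-1|\,d\alpha=O(\tau)$. Hence $y\in\operatorname{int}\mathcal C^*$ and $d_{TV}(\mathcal E(y),\mathcal E(y'))=O(\tau)$.

It remains to take $C$ large enough that the hypothesis of the lemma implies all the smallness conditions used above. □
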